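\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\CPI}{C_{\mathrm{PI}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\names}{\operatorname{names}}

\title{Near-optimality of the proximal sampler\\ under a Poincar\'e inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a nearly tight lower bound for sampling under a Poincar\'e inequality, without convexity. Consider potentials on $\R^d$ whose gradient is $\alpha$-H\"older, $\alpha\in[0,1]$. Let $\kappa$ be the condition number formed from the H\"older and Poincar\'e constants, and let the initial $\chi^2$-divergence be at most $e^B$. The proximal sampler reaches constant accuracy with $\cO(\kappa B)$ calls to the restricted Gaussian oracle (RGO). We show that every algorithm needs $\tilde\Omega(\kappa B)$ adaptive rounds, even if it knows a global minimizer and makes polynomially many queries per round to values, gradients and an exact RGO with step size up to the smoothness scale. The bound holds when $B$ lies between a logarithm and $d$, and $\kappa$ exceeds its least possible order $d^{(1-\alpha)/(1+\alpha)}$ by a polylogarithmic factor. For such $\kappa$, a cold start ($B=d$) costs $\tilde\Omega(\kappa d)$ first-order queries. This matches known algorithms up to logarithmic factors for $\alpha=0$ and subpolynomial factors for $\alpha=1$. For every $\alpha$ we also give a parallel RGO that attains $\tilde\cO(\kappa B)$ rounds with subgradient queries alone.
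\end{abstract}

\section{Introduction}

Drawing a sample from a density $\nu\propto\exp(-f)$ on $\R^d$, with only local access to $f$, is a basic step in Bayesian computation and statistical physics. When $f$ is not convex, polynomial guarantees usually rest on a functional inequality such as the Poincar\'e inequality (PI). It is the natural assumption for semi-smooth potentials: if the gradient is $\alpha$-H\"older with $\alpha<1$, the tails of $\nu$ are too heavy for a log-Sobolev inequality (LSI).

In this setting Fan, Yuan and Chen \cite{FYC} implemented the proximal sampler \cite{LST,CCSW} with
\[
\tilde\cO\big(\kappa\cdot B\cdot d^{\frac{\alpha}{1+\alpha}}\big)
\]
queries. Here $\kappa$ is the condition number and $e^B$ bounds the initial $\chi^2$-divergence, so that $B=\tilde\cO(d)$ for a standard cold start. The last factor is the price of implementing the restricted Gaussian oracle (RGO). For smooth potentials it has since been made subpolynomial \cite{OpenAI,Guo}.

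What remains is $\kappa B$, the iteration count of the ideal sampler. Each of its factors improves under stronger assumptions. Strong convexity allows $\sqrt\kappa$ from a warm start \cite{CCLZ,YGC}, and LSI replaces $B$ by $\log B$ \cite{CCSW}. One might hope that momentum, annealing or parallelism gives similar gains under PI alone. We show that no algorithm does.

\paragraph{Contribution}
Our main result, Theorem~\ref{thm:lower}, is that an algorithm making $Q$ queries needs $\Omega(\kappa B/\ell^6)$ adaptive rounds, where $\ell=\log(3d\kappa Q)$. It holds for every $\alpha\in[0,1]$, provided $\ell\lesssim B\le d$ and $\kappa\gtrsim\ell^5d^{(1-\alpha)/(1+\alpha)}$. The condition on $\kappa$ is automatic apart from the factor $\ell^5$. The algorithm may know a global minimizer and may call an exact RGO with step size up to the smoothness scale.

In particular, smooth targets with polylogarithmic condition number can require $d/\mathrm{polylog}\,d$ gradient queries under PI, whereas $d^{o(1)}$ queries suffice under LSI \cite{Guo}. The theorem also gives a lower bound for sampling in Fisher information (Corollary~\ref{cor:fisher}).

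Our second result is a parallel RGO for semi-smooth potentials, whose step size depends only logarithmically on $d$. It shows that the lower bound on rounds is attained for every $\alpha$, up to logarithms, by subgradient queries (see Table~\ref{tab}).

\begin{table}[ht]
\caption{Sampling to constant accuracy under PI from a cold start ($B=d$). The lower bound assumes $\kappa\ge d^{(1-\alpha)/(1+\alpha)}\,\mathrm{polylog}(d\kappa)$ and polynomially many queries in total.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
\hline
Cost & $\alpha$ & Source & Complexity\\ \hline
first-order queries & $[0,1]$ & \cite{FYC} & $\tilde\cO(\kappa d^{(1+2\alpha)/(1+\alpha)})$\\ \hline
gradient queries & $1$ & \cite{Guo} & $(\kappa d)^{1+o(1)}$\\ \hline
exact RGO calls & $[0,1]$ & \cite{CCSW} & $\cO(\kappa d)$\\ \hline
rounds of subgradient queries & $[0,1]$ & Theorem~\ref{thm:upper} & $\tilde\cO(\kappa d)$\\ \hline
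each of the above & $[0,1]$ & Theorem~\ref{thm:lower} & $\tilde\Omega(\kappa d)$\\ \hline
\end{tabular}
\end{table}

\paragraph{Related works}
Langevin Monte Carlo was analyzed under PI and H\"older smoothness in \cite{CELSZ}. Lower bounds on how Langevin dynamics depends on its initialization appear in \cite{MFHBE}; they do not constrain other algorithms. Lower bounds for all algorithms are known for log-concave targets \cite{CdDLLN}, also in parallel \cite{Dogariu}, and query complexity under strong log-concavity and LSI is studied in \cite{ZS}. The bounds of \cite{Serial} under functional inequalities have the form $\exp((\log d)^{1/2+o(1)})$. Without a functional inequality, a hidden bump forces exponentially many queries \cite{GLR,HZ}. The difficulty here is to keep such bumps hidden while making them quickly reachable from every point, as PI demands.

Several ingredients have classical sources. Hiding the direction of progress in a graph by random vertex names comes from the glued trees of Childs et al.\ \cite{Childs}. Unlocking one block of variables at a time is standard in optimization lower bounds \cite{Nemirovski,CDHS}, and our unlocking rule is that of the East model \cite{AD}. Our proof of PI follows the decomposition method \cite{MR,GLR}. The parallel RGO combines Picard iteration \cite{SL,ACV}, rejection on path space \cite{BR,CCRZ}, and the clipped acceptance rule of \cite{GLL,FYC}.

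\paragraph{Comparison to \cite{Guo}}
Guo et al.\ show that, under PI, no query bound holds from an arbitrary stationary point. Their example sends the target to infinity, so $B$ is unbounded. From a global minimizer they obtain $(\kappa d)^{1+o(1)}$ queries. We prove the matching lower bound in that setting, for $\kappa$ at least polylogarithmic.

\paragraph{Organization}
\S\ref{sec:background} fixes the model. \S\ref{sec:hard} builds the hard potentials, and \S\ref{sec:lower} states the lower bounds. \S\ref{sec:upper} gives the parallel RGO, and \S\ref{sec:conclude} lists what remains open. Full proofs are in the appendices.

\section{Background: the proximal sampler and the query model}\label{sec:background}

A locally Lipschitz $f$ is $L_\alpha$-$\alpha$-semi-smooth if it has a subgradient field $f'$, equal to $\nabla f$ almost everywhere, with
\begin{equation}\label{eq:semi}
\|f'(u)-f'(v)\|\le L_\alpha\|u-v\|^\alpha\qquad\text{for all }u\ne v.
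\end{equation}
The target satisfies $\CPI$-PI if $\Var_\nu(F)\le\CPI^{-1}\,\E_\nu\|\nabla F\|^2$ for all smooth $F$ that are bounded and Lipschitz. The condition number
\[
\kappa=L_\alpha^{2/(1+\alpha)}/\CPI
\]
is invariant under dilations of $\R^d$. We write $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, and $H_\nu(\mu)$ and $\chi^2_\nu(\mu)$ for the KL and $\chi^2$-divergences. The letters $C,c$ denote positive absolute constants.

\begin{lemma}\label{lem:kappa}
If \eqref{eq:semi} and $\CPI$-PI hold, then $\kappa\ge(2d)^{(1-\alpha)/(1+\alpha)}$.
\end{lemma}

\subsection{Known upper bounds}

From $x_0\sim\mu_0$, the proximal sampler \cite{LST} repeatedly draws $y_t\sim\cN(x_{t-1},\eta I)$ and then $x_t\sim\pi^{X|Y}(\cdot\mid y_t)$. The second step is the RGO,
\[
\pi^{X|Y}(x\mid y)\propto\exp(-f_y^\eta(x)),\qquad f_y^\eta(x)=f(x)+\frac{\|x-y\|^2}{2\eta}.
\]

\begin{theorem}[\cite{CCSW}]\label{thm:ideal}
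Under $\CPI$-PI, the law $\mu_t$ of $x_t$ satisfies $\chi_\nu^2(\mu_t)\le(1+\CPI\eta)^{-2t}\chi_\nu^2(\mu_0)$.
\end{theorem}

Suppose $\chi^2_\nu(\mu_0)\le e^B$ with $B\ge1$. With $\eta=L_\alpha^{-2/(1+\alpha)}$, constant accuracy takes $\cO(\kappa B)$ exact RGO calls. Fan, Yuan and Chen \cite{FYC} implement each call with $\tilde\cO(1)$ expected first-order queries, after shrinking $\eta$ by a factor $\tilde\cO(d^{\alpha/(1+\alpha)})$. For $\alpha=1$ and $f\in C^2$, Theorem 2 of \cite{Guo} needs $C_\omega\kappa B(d+\kappa+B)^\omega$ gradient queries, for any fixed $\omega>0$. The same paper shows that a global minimizer supplies a Gaussian $\mu_0$ with $B=\cO(d\log(2\kappa))$.

\subsection{The query model}

A \emph{query} is a pair $(y,\eta)$ with $y\in\R^d$ and $0<\eta\le L_\alpha^{-2/(1+\alpha)}$. The reply consists of $f(y)$, all derivatives of $f$ that exist at $y$, the set of stationary points of $f_y^\eta$, and an independent exact sample of $\pi^{X|Y}(\cdot\mid y)$. Some cap on $\eta$ is needed, since the RGO tends to $\nu$ as $\eta\to\infty$. For $\alpha=1$ our cap is the largest step for which $f_y^\eta$ must be convex.

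An algorithm works in \emph{rounds}. In each round it submits a batch of queries, chosen using earlier replies and its own randomness. Computation is unrestricted. A sequential algorithm makes one query per round.

\section{A hard family of semi-smooth potentials}\label{sec:hard}

The target has $n\approx B$ \emph{registers} $x_1,\dots,x_n$ and one \emph{workspace} $z$, each of logarithmic dimension. Under $\nu$, register $j$ lies near a hidden key $u_j$ with high probability. The key is found at the exit of a maze drawn in the workspace, and this maze is visible only when register $j-1$ holds its own key. Diffusion crosses a maze in time about $\kappa$, and no algorithm is much faster. An algorithm must cross $n$ mazes in turn, but the Poincar\'e constant pays for only one, because each key multiplies the mass by a large factor.

Let $\kappa\ge1$, let $Q\ge1$ be an integer, and assume
\begin{equation}\label{eq:range}
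\kappa\ge C_*\ell^5d^{\frac{1-\alpha}{1+\alpha}},\qquad C_*\ell\le B\le d,\qquad\text{where }\ell=\log(3d\kappa Q).
\end{equation}
Set
\begin{gather*}
k=\lceil C_1\ell\rceil,\qquad n=\lfloor B/k\rfloor-1,\qquad m=\lfloor c_1\sqrt\kappa/k^2\rfloor,\qquad\sigma=d^{\frac{1-\alpha}{2(1+\alpha)}},\\
N=10^5dQ^2,\qquad M=2N(2m+2)+1,\qquad W=100dM,\qquad R=12k^2,\qquad r=100R.
\end{gather*}
The absolute constants are chosen in this order: $c_1\le1$ small, $C_1$ large, $C_*$ large. Since $\log W\le C\ell$ with $C$ independent of $C_1$, we may assume that $e^{ck}$ exceeds any fixed power of $W$. By \eqref{eq:range} we may assume $n\ge3$ and $m^2\ge k\sigma^2$.

\subsection{Mazes}

Fix a set $\cP\subset\R^k$ of at least $e^{ck}$ points of norm $r$, with $|\langle a,a'\rangle|\le r^2/10$ for distinct $a,a'\in\cP$. Rescaled random sign vectors give such a set, by Hoeffding's inequality. We call its elements \emph{names}.

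A \emph{maze} has layers $-m,\dots,m$ with $N$ vertices each, and one more vertex, the \emph{exit}. Consecutive layers are joined by a red and a blue perfect matching. Every vertex in layer $\pm m$ is joined to the exit by a red and a blue edge. The edges therefore split into $2N$ monochromatic loops through the exit, each of length $2m+2$.

One fixed vertex in layer $0$ is the \emph{start}, and has a fixed name. All vertices carry distinct names, and the name of the exit is the \emph{key}. In a random maze, the matchings and the assignment of the remaining names are independent and uniform.

A \emph{name query} submits an element of $\cP$. If a vertex has that name, the reply lists the names of its neighbors with multiplicity and says whether it is the exit. Otherwise the reply is ``unused''. Layers and colors are not reported.

\begin{lemma}[Crossing a maze]\label{lem:maze}
Suppose an explorer makes at most $q\le N/8$ name queries to a random maze, in at most $T$ rounds. The probability that it submits the key is at most
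\[
\frac{qM}{|\cP|}+\frac{40q^2}{N}+8q\exp\Big(-\frac{m^2}{32T}\Big).
\]
\end{lemma}

\subsection{The potential}

Define two log-concave probability densities on $\R^k$, a background $\rho$ and a compactly supported bump $\phi$:
\[
\rho(x)\propto e^{-\sqrt{1+\|x\|^2}},\qquad\phi\propto\rho\,\beta,\qquad\beta(x)=(1-\|x\|^2/R^2)_+^R.
\]
Comparison with $e^{-\|x\|}$ gives $\E_\rho\|x\|^2\le ek(k+1)\le6k^2$. Since $\beta\ge1-\|x\|^2/R$, we have $\int\rho\beta\ge1/2$, and so $\phi\le2\rho$. Let $\xi,\xi'$ be independent with density $\phi$.

Given a maze with key $u$, place each vertex at its name and draw the edges as segments. Add an \emph{entrance edge} from $0$ to the start, making $M$ edges. The \emph{corridor} of the maze is the following mixture on $\R^k\times\R^k$.
\begin{itemize}
\item For each edge $[a,a']$ and $t\in[0,1]$, take the law of $(\xi,\ (1-t)a+ta'+\xi')$ with weight $dt$.
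\item For $t\in[0,1]$, take the law of $(tu+(1+t)\xi,\ (1-t)u+\xi')$ with weight $M\,dt$. We call this part the \emph{ramp}. It moves the key from the workspace into the register.
\end{itemize}
A corridor has total mass $2M$.

Take $n$ mazes. The first is fixed, and the others are independent random mazes. Let $u_j$ be the key of maze $j$, let $H_j$ be the density of its corridor, and let $\gamma_j$ be the density of $u_j+2\xi$. Put $\pi_j=\rho+W\gamma_j$ and
\begin{equation}\label{eq:p}
p(x,z)=\rho(z)\prod_{j=1}^n\pi_j(x_j)+\sum_{j=1}^nW\gamma_{j-1}(x_{j-1})\,H_j(x_j,z)\prod_{i\notin\{j-1,j\}}\pi_i(x_i),
\end{equation}
where the factor $W\gamma_0$ is read as $1$. Let $w$ denote the remaining $d-(n+1)k\ge0$ coordinates. The hard potential is
\begin{equation}\label{eq:f}
f(x,z,w)=-\log p(x/\sigma,z)+\sum_i\sqrt{1+w_i^2/\sigma^2}.
\end{equation}
Let $\mu_0$ be the distribution obtained in the same way from $\rho^{\otimes(n+1)}$ in place of $p$. It does not depend on the mazes. The next three lemmas hold for every outcome of the mazes.

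\begin{lemma}[Semi-smoothness]\label{lem:smooth}
The function $f$ is $C^2$ and $C_0$-$\alpha$-semi-smooth for an absolute constant $C_0\ge1$. Its partial gradient in any one of $x_1,\dots,x_n,z$ has norm at most $C_0$.
\end{lemma}

\begin{lemma}[Poincar\'e inequality]\label{lem:pi}
The target $\nu\propto e^{-f}$ satisfies PI with $\CPI^{-1}\le Ck^4(m^2+\sigma^2)$.
\end{lemma}

\begin{lemma}[Initialization]\label{lem:mass}
We have $\mu_0\le e^B\nu$ and $\nu(\|x_n/\sigma-u_n\|\le2R)\ge0.97$. The set of global minimizers of $f$ does not depend on mazes $2,\dots,n$.
\end{lemma}

\noindent\textbf{Sketch of proof for Lemmas \ref{lem:smooth}--\ref{lem:mass}:}
The bumps vanish to order $R$ and exceed the background by a factor at most $C^R$, which bounds the derivatives of $\log p$. All the mazes sit inside one logarithm, so their contributions to the gradient do not add up. The contributions of the registers do add up, and the stretch by $\sigma$ compensates for this. For PI, we expand \eqref{eq:p} into log-concave product measures and compare their means along the corridors. The minimizer is uninformative because $\gamma_j$ is twice as wide as $\phi$: the term $W\gamma_j$ carries most of the mass but is far lower than $\rho(0)$. The full proofs are in \S\ref{app:lemmas}.

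\section{Lower bounds for sampling under a Poincar\'e inequality}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $C_*,c>0$ with the following property. Let $\alpha\in[0,1]$ and $L_\alpha,\CPI>0$, and suppose that $d$, $\kappa\ge1$, $B$ and the integer $Q\ge1$ satisfy \eqref{eq:range}. Then there are a distribution $\mu_0$, a point $x_*$ and a finite family $\mathcal F$ of $C^2$ potentials on $\R^d$ such that:
\begin{enumerate}
\item Every $f\in\mathcal F$ is $L_\alpha$-$\alpha$-semi-smooth and has $x_*$ as a global minimizer. Its target $\nu$ satisfies $\CPI$-PI and $\mu_0\le e^B\nu$.
\item If an algorithm makes at most $Q$ queries in at most $c\kappa B/\ell^6$ rounds, then for some $f\in\mathcal F$ its output law $\hat\mu$ has $\TV(\hat\mu,\nu)\ge3/4$. The algorithm may depend on $\mu_0$, $x_*$ and $\mathcal F$.
\end{enumerate}
\end{theorem}

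\noindent\textbf{Sketch of proof for Theorem \ref{thm:lower}:}
An RGO sample stays close to the query point in every block. Since names are nearly orthogonal, $f$ on that neighborhood can be recovered from four name queries to each maze. Maze $j$ is invisible until key $j-1$ is found, and by Lemma~\ref{lem:maze} it then takes about $m^2/k$ rounds to cross. The full proof is in \S\ref{app:lower}.

\medskip
For sequential algorithms take $Q=\lceil\kappa d\rceil$, so that $\ell=\cO(\log(d\kappa))$. By Markov's inequality, the bound also applies to the expected number of queries of any algorithm with error at most $1/2$. Since $\mu_0\le e^B\nu$ implies $\chi_\nu^2(\mu_0)\le e^B$, we can compare with the upper bounds of \S\ref{sec:background}.

\begin{corollary}\label{cor:tight}
Assume \eqref{eq:range} with $Q=\lceil\kappa d\rceil$. Consider sampling to total variation error $1/10$ from $C^2$ potentials satisfying \eqref{eq:semi} and $\CPI$-PI, given $\mu_0$ with $\chi^2_\nu(\mu_0)\le e^B$. The optimal worst-case expected number of queries is
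\begin{enumerate}
\item $\tilde\Theta(\kappa B)$ with an exact RGO, for every $\alpha$, attained by the proximal sampler;
\item $\tilde\Theta(\kappa B)$ with first-order queries for $\alpha=0$, attained by \cite{FYC};
\item $\kappa B\,(d\kappa)^{\pm o(1)}$ with first-order queries for $\alpha=1$, attained by \cite{Guo}.
\end{enumerate}
\end{corollary}

Without any functional inequality, one can ask for an output whose relative Fisher information $\E_{\hat\mu}\|\nabla\log(\hat\mu/\nu)\|^2$ is at most $\epsilon^2$. If $H_\nu(\mu_0)\le B$, the time-averaged Langevin diffusion achieves this in time $B/\epsilon^2$ \cite{BCESZ}; see \cite{CW} for the proximal sampler. The lower bounds of \cite{CGLL} treat large $\epsilon$, and small $\epsilon$ with bounded $B$. We obtain the product of the two parameters.

\begin{corollary}\label{cor:fisher}
Assume \eqref{eq:range} with $\alpha=1$ and $\kappa=L_1/\epsilon^2\ge1$. Suppose an algorithm with at most $Q$ queries attains relative Fisher information at most $\epsilon^2$ whenever $f$ is $L_1$-smooth and $H_\nu(\mu_0)\le B$. Then it uses at least $cL_1B/(\epsilon^2\ell^6)$ rounds.
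\end{corollary}

\section{A parallel RGO for semi-smooth potentials}\label{sec:upper}

We now show that subgradient queries attain the bound on rounds for every $\alpha$. For smooth potentials, Picard iteration simulates Langevin dynamics in few rounds \cite{ACV}. With a H\"older drift the iteration need not converge. It does reach a drift error that is small independently of $d$, and Algorithm~\ref{alg} removes this error by rejection.

\begin{algorithm}[ht]
\caption{One trial of the parallel RGO at $(y,\eta)$, with parameters $s,h,\tau,J,M_0$}\label{alg}
\begin{enumerate}
\item Let $g(x)=f(y+\sqrt\eta\,x)$. Draw independent standard Gaussian vectors $X_0$, $Z_i$ and $\xi_{i,l}$, for $0\le i<\tau/h$ and $1\le l\le M_0$. Put $b_i(x)=M_0^{-1}\sum_lg'(x+s\xi_{i,l})$.
\item Set $X_i^{(0)}=0$ for all $i$. For $j=0,\dots,J$, use one round to compute
\[
X_0^{(j+1)}=X_0,\qquad X_{i+1}^{(j+1)}=(1-h)X_i^{(j+1)}-h\,b_i(X_i^{(j)})+\sqrt{2h}\,Z_i.
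\]
\item Let $e_i$ be the projection of $b_i(X_i^{(J)})-b_i(X_i^{(J+1)})$ onto the centered ball of radius $2L_\alpha\eta^{(1+\alpha)/2}$. Put
\[
\omega=\exp\Big(\sqrt{h/2}\sum_i\langle e_i,Z_i\rangle-\frac h4\sum_i\|e_i\|^2\Big).
\]
\item Accept the point $y+\sqrt\eta\,X^{(J+1)}_{\tau/h}$ with probability $\min(1,\omega/2)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[RGO in logarithmically many rounds]\label{thm:rgo}
Assume \eqref{eq:semi}. Let $G\ge1$, $\zeta\in(0,1/2)$ and $\lambda=\log(3dG/\zeta)$. Suppose
\[
\eta\le c\,\lambda^{-2}L_\alpha^{-2/(1+\alpha)}\qquad\text{and}\qquad\|f'(y)\|\le GL_\alpha^{1/(1+\alpha)}.
\]
For suitable parameters, the first accepted point among $\cO(\lambda)$ parallel trials of Algorithm~\ref{alg} (or $y$, if there is none) is within total variation distance $\zeta$ of $\pi^{X|Y}(\cdot\mid y)$. This takes $\cO(\lambda)$ rounds and $(dG/\zeta)^{\cO(1)}$ evaluations of $f'$.
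\end{theorem}

\begin{theorem}[Matching upper bound]\label{thm:upper}
Assume \eqref{eq:semi}, $\CPI$-PI, and $\chi_\nu^2(\mu_0)\le e^B$ with $B\ge1$. Let $\delta\in(0,1/2)$ and $D=3d\kappa B/\delta$. Given $x_0\sim\mu_0$, one can sample from $\nu$ to total variation error $\delta$ using $D^{\cO(1)}$ evaluations of $f'$ in
\[
\cO\big(\kappa\,(B+\log(1/\delta))\log^3D\big)\quad\text{rounds}.
\]
\end{theorem}

Thus, in the range \eqref{eq:range} and with a large enough polynomial budget of subgradient queries, the round complexity at constant accuracy is $\tilde\Theta(\kappa B)$ for every $\alpha\in[0,1]$.

\section{Concluding remark}\label{sec:conclude}

Under PI alone, and in the range \eqref{eq:range}, the iteration count of the proximal sampler is optimal up to logarithms. A worst-case guarantee of acceleration, or of a cheap warm start, must use more than semi-smoothness and PI.

Three questions are not settled here. 1) Is nearly linear dependence on $d$ necessary when $\alpha=1$ and $\kappa$ is an absolute constant? Our construction needs polylogarithmic $\kappa$. 2) Is the term $\kappa\log(1/\delta)$ necessary for very small $\delta$? 3) For $0<\alpha<1$, our bound is tight for RGO calls and for rounds. For sequential first-order queries it is a factor $d^{\alpha/(1+\alpha)}$ below the upper bound of \cite{FYC}.

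\appendix

\section{Proof of technical lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:kappa}}

Let $X,X'\sim\nu$ be independent. PI gives $\E\|X-X'\|^2\le2d/\CPI$. Integration by parts gives $\E f'(X)=0$ and $\E\langle f'(X),X\rangle=d$. Hence
\[
2d=\E\langle f'(X)-f'(X'),X-X'\rangle\le L_\alpha(2d/\CPI)^{(1+\alpha)/2}=(2d\kappa)^{(1+\alpha)/2},
\]
which rearranges to the claim. \qed

\subsection{Proof of Lemma \ref{lem:maze}}

\emph{Guessing.} Call a name \emph{disclosed} if it is the name of the start or appeared in a reply in an earlier round. Modify the oracle so that it answers ``unused'' to every undisclosed name. The two oracles agree until the explorer submits an undisclosed name that is in use.

Under the modified oracle, condition on the graph and on the vertices and names disclosed so far. The other vertices are then named by a uniform injection into the undisclosed names. There are at most $M$ vertices, so the probability of any successful guess is at most $qM/|\cP|$. It remains to bound the probability that the modified oracle discloses a vertex in layer $\pm m$, since otherwise the key is never disclosed.

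\emph{Reduction to a tree.} Newly disclosed vertices receive uniformly random undisclosed names, whatever the graph is. So we may first run the explorer on an infinite $4$-regular tree, whose nodes are named in this way. This produces a rooted subtree $\mathcal T$ with at most $4q$ edges and depth at most $T$, independent of the graph.

Now map $\mathcal T$ into the maze, in the order of exploration. The root goes to the start. The children of an explored node are matched by a uniformly random bijection to the edges at its image, other than the edge by which it was reached. As long as this map is injective and avoids layers $\pm m$, it reproduces the run on the maze. Condition on $\mathcal T$.

\emph{Collisions.} Expose the matchings one edge at a time, as the map is built. Before the first collision, the far endpoint of a new edge is uniform among at least $N-4q\ge N/2$ vertices. At most $5q$ vertices have been visited. So a collision has probability at most $4q\cdot5q/(N/2)=40q^2/N$.

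\emph{Heights.} Each vertex in an inner layer has two edges going up and two going down. Along a fixed path from the root, the changes of layer $\Delta_1,\Delta_2,\ldots\in\{\pm1\}$ therefore form a Markov chain. The first is uniform, and each later one repeats its predecessor with probability $2/3$. If the map stops, continue this chain with fresh randomness.

Let $S_i=\Delta_1+\dots+\Delta_i$. Since $\E[\Delta_{i+1}\mid\Delta_i]=\Delta_i/3$, the process $S_i+\Delta_i/2$, started at $0$, is a martingale with increments at most $2$. If $|S_i|\ge m$, its absolute value is at least $m/2$. For $i\le T$, Azuma's inequality bounds the probability of this by $2\exp(-m^2/(32T))$. A union bound over the at most $4q$ non-root nodes finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:smooth}}

Call a $C^2$ function $g\ge0$ \emph{tame} if, for an absolute constant $C$,
\[
g\le C^R,\qquad\|\nabla g\|\le Cg^{1-1/R},\qquad\|\nabla^2g\|_{\rm op}\le Cg^{1-2/R}.
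\]
We use three rules, nested a bounded number of times.
\begin{enumerate}
\item[(a)] If $g$ is tame, then $\log(1+g)$ has gradient and Hessian bounded by an absolute constant. This holds because $g^a\le1+g$ for $a\in[0,1]$.
\item[(b)] The product of two tame functions is tame. So is $ge^h$, if $g$ is tame and $h$ is $C^2$ with $h\le CR$ and $\|\nabla h\|,\|\nabla^2h\|_{\rm op}\le C$ on the support of $g$. Both claims follow from the product rule, since $g^{1/R}$ and $e^{h/R}$ are bounded there.
\item[(c)] A mixture $\int g_\theta\,d\theta$ of uniformly tame functions with total weight at most $e^R$ is tame. Indeed, H\"older's inequality gives $\int g_\theta^{1-i/R}d\theta\le e^i(\int g_\theta\,d\theta)^{1-i/R}$ for $i=1,2$.
\end{enumerate}

Differentiation gives $\|\nabla\beta\|\le2\beta^{1-1/R}$ and $\|\nabla^2\beta\|_{\rm op}\le5\beta^{1-2/R}$, so $\beta$ is tame. Let $\|v\|\le r$ and $a\in[1,2]$. The density of $v+a\xi$, divided by $\rho$, equals $\beta((x-v)/a)e^{h(x)}$, where $h$ has bounded first and second derivatives. On the support, $h\le\|x\|+\log2\le103R$. This ratio is therefore tame.

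Since $n,2M,W\le e^R$, the functions $G_j=W\gamma_j/\rho$ and $H_j/(\rho\otimes\rho)$ are tame. By (a) and (b), dividing a tame function by $1+G_j$ keeps it tame. Hence
\[
S=\sum_{j=1}^n\frac{G_{j-1}(x_{j-1})}{1+G_{j-1}(x_{j-1})}\cdot\frac1{1+G_j(x_j)}\cdot\frac{H_j(x_j,z)}{\rho(x_j)\rho(z)}
\]
is tame, where the first fraction is $1$ for $j=1$. By \eqref{eq:p},
\[
p=\rho(z)\,(1+S)\prod_j\rho(x_j)\big(1+G_j(x_j)\big).
\]

Write $f=f_1+f_2$, with $f_1=-\log\rho(z)-\log(1+S(x/\sigma,z))$. By (a) and $\sigma\ge1$, the gradient and Hessian of $f_1$ are bounded by $C$. So between points at distance $t$, $\nabla f_1$ changes by at most $C\min(1,t)\le Ct^\alpha$.

The function $f_2$ is a sum of at most $d$ terms in disjoint groups of variables. Each has gradient at most $C/\sigma$ and Hessian at most $C/\sigma^2$. So $\nabla f_2$ changes by at most
\[
C\min\Big(\frac{\sqrt d}\sigma,\frac t{\sigma^2}\Big)\le C\,\frac{d^{(1-\alpha)/2}}{\sigma^{1+\alpha}}\,t^\alpha=Ct^\alpha.
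\]
The bound on partial gradients follows from the same decomposition. \qed

\subsection{Proof of Lemma \ref{lem:pi}}

We use two facts. PI tensorizes \cite{BGL}, and a log-concave law satisfies PI with $\CPI^{-1}\le C\,\E\|X-\E X\|^2$ \cite{Bobkov}. The coordinates $w_i$ thus contribute at most $C\sigma^2$, and we omit them. Undoing the stretch, we work with $p$ and the energy density $\sigma^{-2}\|\nabla_xF\|^2+\|\nabla_zF\|^2$.

\emph{The mixture.} For $s\in\{0,1\}^n$, let $\nu_s$ be the product law in which $z\sim\rho$, and $x_i\sim\gamma_i$ if $s_i=1$ and $x_i\sim\rho$ otherwise. Write $|s|$ for the number of ones. Call $(s,j)$ \emph{open} if $s_j=0$ and either $j=1$ or $s_{j-1}=1$. For such a pair, let $s^j$ be $s$ with $s_j$ changed to $1$.

Expanding the factors $\pi_i$ in \eqref{eq:p} writes $p$ as a mixture. It contains each $\nu_s$ with weight $W^{|s|}$. For each open $(s,j)$ it also contains corridor $j$ in the variables $(x_j,z)$, with weight $W^{|s|}$ and with the other registers distributed as in $\nu_s$. A string equals $s^j$ for at most $n$ open pairs, and $nM/W\le1/100$. So for any $A:\{0,1\}^n\to[0,\infty)$,
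\begin{equation}\label{eq:count}
\sum_{(s,j)\text{ open}}W^{|s|}M\,A(s^j)\le\frac1{100}\sum_sW^{|s|}A(s).
\end{equation}

Fix a test function $F$. For a component $a$ of the mixture, let $\bar F(a)$ be the mean of $F$ and $\cE(a)$ the mean of the energy density. Let $\cE(s,j)$ be the integral of $\cE$ over the corridor of $(s,j)$, with the corridor's own weights. The energy of $F$ under $p$ is
\[
\cE_{\rm tot}=\sum_sW^{|s|}\cE(s)+\sum_{(s,j)\text{ open}}W^{|s|}\cE(s,j).
\]
Every component is a product of log-concave laws on $\R^k$, each with $\E\|X-\E X\|^2\le Ck^2$. Hence
\begin{equation}\label{eq:within}
\Var_a(F)\le C\sigma^2k^2\,\cE(a).
\end{equation}

\emph{One corridor.} Fix an open pair and put $\Lambda=r^2(m^2+\sigma^2)$. Let ``in'' be the component at the origin of the entrance edge, and ``out'' the one at the end of the ramp. Since $\phi\le2\rho$, their densities are at most $4\nu_s$ and $2\nu_{s^j}$ respectively. Jensen's inequality and \eqref{eq:within} give
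\begin{equation}\label{eq:ends}
(\bar F(\mathrm{in})-\bar F(s))^2\le C\Lambda\,\cE(s),\qquad(\bar F(\mathrm{out})-\bar F(s^j))^2\le C\Lambda\,\cE(s^j).
\end{equation}

Along an edge only $z$ moves, at speed at most $2r$, so $|d\bar F/dt|^2\le4r^2\cE$. At any point $a$ of a monochromatic loop, Cauchy--Schwarz then gives
\[
(\bar F(a)-\bar F(\mathrm{exit}))^2\le4r^2(2m+2)\int_{\rm loop}\cE.
\]
Integrate this over the loop and sum over the loops. Points of the entrance edge, including ``in'', are joined to the exit by at most $m+2$ edges and are bounded in the same way. We obtain
\[
(\bar F(\mathrm{in})-\bar F(\mathrm{exit}))^2+\int_{\rm edges}(\bar F-\bar F(\mathrm{exit}))^2\le Cr^2m^2\,\cE(s,j).
\]

The ramp starts at the exit. Its velocity is $(u_j+\xi,-u_j)$, so $|d\bar F/dt|^2\le5\sigma^2r^2\cE$. Since it has weight $M\,dt$, every point $a$ on it satisfies $M(\bar F(a)-\bar F(\mathrm{out}))^2\le5\sigma^2r^2\cE(s,j)$. The corridor has mass $2M$, so these bounds and \eqref{eq:ends} combine to
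\begin{equation}\label{eq:corridor}
(\bar F(\mathrm{in})-\bar F(s^j))^2+\int_{\rm corridor}(\bar F-\bar F(s^j))^2\le C\Lambda\big(\cE(s,j)+M\cE(s^j)\big).
\end{equation}

\emph{All corridors.} Subtract a constant from $F$ so that $\bar F(\one)=0$, where $\one$ is the all-ones string. Put $\Sigma=\sum_sW^{|s|}\bar F(s)^2$. If $s\ne\one$ and $j$ is the position of its first zero, then $(s,j)$ is open. By \eqref{eq:ends} and \eqref{eq:corridor},
\[
\bar F(s)^2\le3\bar F(s^j)^2+C\Lambda\big(\cE(s)+\cE(s,j)+M\cE(s^j)\big).
\]
Multiply by $W^{|s|}$, sum, and apply \eqref{eq:count}. This gives $\Sigma\le\frac3{100}\Sigma+C\Lambda\cE_{\rm tot}$, so $\Sigma\le C\Lambda\cE_{\rm tot}$.

For every open pair, \eqref{eq:corridor} also gives
\[
\int_{\rm corridor}\bar F^2\le4M\bar F(s^j)^2+C\Lambda\big(\cE(s,j)+M\cE(s^j)\big).
\]
By \eqref{eq:count}, the weighted sum of these terms is at most $\frac4{100}\Sigma+C\Lambda\cE_{\rm tot}$. Adding the variances \eqref{eq:within} yields $\int F^2p\le C\Lambda\cE_{\rm tot}$. Divide by $\int p$ and recall that $r=1200k^2$. \qed

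\subsection{Proof of Lemma \ref{lem:mass}}

By \eqref{eq:count} with $A=1$, we have $\int p\le1.02(1+W)^n\le e^{nk}\le e^B$. Since $p\ge\rho^{\otimes(n+1)}$, this gives $\mu_0\le e^B\nu$. The component $\nu_\one$ has relative weight at least $(1-n/W)/1.02\ge0.97$. Under it, $\|x_n-u_n\|\le2R$ before the stretch.

Let $\mathcal U=\{(x,z):\|x_j\|<90R\text{ for all }j\}$. On $\mathcal U$ every $\gamma_j$ vanishes, so $p$ depends only on the first maze. It suffices to show that $p<p(0)$ outside $\mathcal U$.

Write $\rho_*=\rho(0)$. Everywhere, $\gamma_j\le2^{1-k}\rho_*$ and $H_j\le8M\rho_*^2$. In particular, a product of $i\le n$ factors $\pi_j$ is at most $2\rho_*^i$. Now suppose $\|x_j\|\ge90R$. Then $\pi_j(x_j)\le3W2^{-k}\rho_*$. Only the part of the ramp with $t\ge1/2$ contributes to $H_j(x_j,z)$, so $H_j(x_j,z)\le4M(2/3)^k\rho_*^2$. Using $W\gamma_{i}\le\pi_{i}$ to bound each term of \eqref{eq:p}, we get
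\[
p\le48(n+1)MW(2/3)^k\rho_*^{n+1}<\rho_*^{n+1}\le p(0)
\]
outside $\mathcal U$. \qed

\section{Proof of main results}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

After a dilation we may assume $L_\alpha=C_0$. Then all queries have $\eta\le1$, and $\CPI^{-1}\ge\kappa/C_0^2$. Let $\mathcal F$ consist of the potentials \eqref{eq:f}. Since $\sigma\le m$ and $k^4m^2\le c_1^2\kappa$, Lemmas \ref{lem:smooth}--\ref{lem:mass} give part 1 when $c_1$ is small.

For part 2, let $T=\lfloor m^2/k\rfloor$ and consider an algorithm with at most $(n-1)T-1$ rounds. This number is at least $c\kappa B/\ell^6$. Draw mazes $2,\dots,n$ at random. The coordinates $w$ form a known independent factor, and we ignore them.

\emph{Step 1: replies are local.} Write a query point as $(\sigma x,z)$. Its \emph{box} is the set of $(\sigma x',z')$ with $\|z'-z\|\le R$ and $\|x_j'-x_j\|\le R$ for all $j$. Consider the oracle that returns $f$ on the whole box. It determines the value and the derivatives at the query point. It also determines the stationary points of $f_y^\eta$, which lie within $C_0\eta<R$ of the query point in each block, by Lemma~\ref{lem:smooth}.

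Given the other blocks, the displacement of one block of an RGO sample has the law of $Z\sim\cN(0,\eta I_k)$ tilted by a $C_0$-Lipschitz potential. Its norm therefore exceeds $R$ with probability at most
\[
\frac{\E[e^{C_0\|Z\|}\one_{\|Z\|>R}]}{\E e^{-C_0\|Z\|}}\le\exp\Big(2C_0\sqrt k+C_0^2-\frac{(R-\sqrt k)^2}4\Big)\le e^{-k}.
\]
Here we used Cauchy--Schwarz and Gaussian concentration in the numerator, and Jensen's inequality in the denominator. Replace each RGO sample by one conditioned on the box. This changes the law of the run by at most $Q(n+1)e^{-k}\le1/10$ in total variation. From now on the algorithm uses only the box oracle, and we treat its output as one more query in one more round.

\emph{Step 2: a box is determined by name queries.} For $v\in\R^k$, let $\names(v)$ be the two elements of $\cP$ with the largest inner products with $v$, with ties broken in a fixed order. For distinct $a,a'\in\cP$,
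\begin{equation}\label{eq:names}
\|v-ta-t'a'\|\le3R,\quad t\ge\tfrac12,\quad0\le t'\le1-t\qquad\Longrightarrow\qquad a\in\names(v).
\end{equation}
Indeed, $\langle v,a\rangle\ge0.42r^2$, while $\langle v,a''\rangle\le0.13r^2$ for every name $a''\notin\{a,a'\}$.

By \eqref{eq:names}, the following hold on the box of $(\sigma x,z)$.
\begin{itemize}
\item The function $\gamma_j$ vanishes unless $u_j\in\names(x_j)$.
\item An edge of maze $j$ contributes to $H_j$ only if one of its endpoints is in $\names(z)$.
\item The ramp contributes to $H_j$ only if $u_j\in\names(x_j)\cup\names(z)$.
\end{itemize}
The entrance edge is known. So $\gamma_j$ and $H_j$ on the box are determined by the replies of maze $j$ to the at most four names in $\names(x_j)\cup\names(z)$.

\emph{Step 3: keys are found in order.} Let $E_j$ be the event that some query in the first $(j-1)T$ rounds has $u_j\in\names(x_j)$. Then $E_1$ is empty. Fix $j\ge2$ and condition on all mazes except maze $j$. We build an explorer for maze $j$.

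For the first $(j-2)T$ rounds, the explorer simulates the algorithm with $\gamma_j$ and $H_j$ replaced by zero. It makes no name queries, but stores $\names(x_j)$ for every simulated query. For the next $T$ rounds it answers as in Step 2, and it submits the stored names in the first of these rounds. It stops if the simulation attempts more than $Q+1$ queries. So it makes at most $4(Q+1)\le8Q$ name queries in $T$ rounds.

Maze $j$ enters \eqref{eq:p} only through $\gamma_j$ and the product $\gamma_{j-1}H_j$. Outside $E_{j-1}$, this product vanishes on every box queried in the first $(j-2)T$ rounds. So outside $E_{j-1}$, the simulation makes the same queries as the true run, up to and including the first round in which $u_j\in\names(x_j)$. On $E_j\setminus E_{j-1}$ the explorer therefore submits the key. Lemma~\ref{lem:maze} gives
\[
\Pr(E_j\setminus E_{j-1})\le8QMe^{-ck}+\frac{2560\,Q^2}N+64Qe^{-k/32}\le\frac1{10d}.
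\]
Summing over $j$ gives $\Pr(E_n)\le1/10$.

Adding the error from Step 1, the output of the original algorithm has $u_n\in\names(x_n)$ with probability at most $1/5$, on average over the mazes. The same bound then holds for some fixed $f\in\mathcal F$. By Lemma~\ref{lem:mass} and \eqref{eq:names}, this event has $\nu$-probability at least $0.97$. Hence $\TV(\hat\mu,\nu)\ge3/4$. \qed

\subsection{Proof of Corollary \ref{cor:fisher}}

Use the family of Theorem~\ref{thm:lower} with $\CPI=\epsilon^2$. There $H_\nu(\mu_0)\le B$. If $\hat\mu$ has relative Fisher information at most $\epsilon^2$, then Le Cam's inequality and PI give
\[
\TV(\hat\mu,\nu)^2\le1-\Big(\int\sqrt{\hat\mu\nu}\Big)^2=\Var_\nu\big(\sqrt{\hat\mu/\nu}\big)\le\frac{\epsilon^2}{4\CPI}=\frac14.
\]
So the error is below $3/4$ for every member of the family, and the theorem applies. \qed

\subsection{Proof of Theorem \ref{thm:rgo}}

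Let $\theta=L_\alpha\eta^{(1+\alpha)/2}$, so that $\theta\le\sqrt c/\lambda\le1/4$. The rescaled RGO is $\pi\propto e^{-U}$, with $U=g+\|\cdot\|^2/2$. We have $\|g'(0)\|\le G$ and
\begin{equation}\label{eq:g}
\|g'(v)-g'(u)\|\le\theta\|v-u\|^\alpha,\qquad|g(v)-g(u)-\langle g'(u),v-u\rangle|\le\theta\|v-u\|^{1+\alpha}.
\end{equation}
Below, ``polynomial'' means at most $(dG/\zeta)^{\cO(1)}$.

\emph{Step 1: a sequential chain.} Since $t^{1+\alpha}\le1+t^2$, \eqref{eq:g} gives
\[
U(v)\ge U(u)+\langle g'(u)+u,v-u\rangle+\tfrac14\|v-u\|^2-\theta.
\]
The supremum of the right side over $u$ is $\frac12$-strongly convex in $v$, and lies between $U-\theta$ and $U$.

Take $s=\zeta/(8\sqrt d)$ and $g_s(x)=\E g(x+s\xi)$, with $\xi$ standard Gaussian. By \eqref{eq:g}, $|g_s-g|\le\zeta/32$ and $\E\|g'(x+s\xi)-g'(x)\|^2\le1$. The second bound and Gaussian integration by parts show that $\nabla g_s$ is $s^{-1}$-Lipschitz. The first shows that $\pi_s\propto\exp(-g_s-\|\cdot\|^2/2)$ is within $\zeta/8$ of $\pi$.

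By the Bakry--\'Emery and Holley--Stroock theorems \cite{BGL}, $\pi_s$ satisfies LSI with an absolute constant. In particular, $H_{\pi_s}(\cN(0,I))\le C\,\E\|\nabla g_s(\xi)\|^2\le C(G^2+d)$. So the Langevin diffusion for $\pi_s$, started from $\cN(0,I)$, is within $\zeta/8$ of $\pi_s$ at time $\tau=\lceil C\lambda\rceil$.

Compare this diffusion with the chain
\begin{equation}\label{eq:chain}
X_{i+1}=(1-h)X_i-h\,b_i(X_i)+\sqrt{2h}\,Z_i.
\end{equation}
We have $\|b_i(X_i)\|_{L^2}\le G+\theta(2+\|X_i\|_{L^2})$. Unrolling \eqref{eq:chain} therefore gives $\max_i\E\|X_i\|^2\le C(G^2+d)$. Also $\E\|b_i(X_i)-\nabla g_s(X_i)\|^2\le1/M_0$. By Girsanov's theorem, the KL divergence of the continuously interpolated chain from the diffusion is at most
\[
C\tau\big(hs^{-2}(G^2+d)+1/M_0\big).
\]
Choose polynomial integers $1/h$ and $M_0$ that make this at most $\zeta^2/32$. By Pinsker's inequality, the law of $X_{\tau/h}$ is then within $3\zeta/8$ of $\pi$.

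\emph{Step 2: Picard iteration.} Let $\Delta_j=\max_i\|X_i^{(j+1)}-X_i^{(j)}\|$. Each $b_i$ satisfies $\|b_i(v)-b_i(u)\|\le\theta(1+\|v-u\|)$, and $h\sum_{i\ge0}(1-h)^i\le1$. Hence $\Delta_j\le\theta(1+\Delta_{j-1})$, and so $\Delta_J\le1/3+4^{-J}\Delta_0$.

The expectation of $\Delta_0$ is polynomial. For $J=\lceil C\lambda\rceil$, Markov's inequality shows that the event $\mathcal B=\{\Delta_J>1\}$ has probability at most $\zeta^2/200$. Outside $\mathcal B$ the projection defining $e_i$ has no effect. There $X^{(J+1)}$ solves \eqref{eq:chain} with $Z_i$ replaced by $\tilde Z_i=Z_i-\sqrt{h/2}\,e_i$.

\emph{Step 3: rejection.} Let $P$ be the law of all the Gaussian inputs. The vector $e_i$ depends only on $X_0$, the $\xi$'s and $Z_0,\dots,Z_{i-1}$. So $\tilde P=\omega P$ is a probability measure. Under it, $X_0$, the $\xi$'s and the $\tilde Z_i$ are independent standard Gaussians. Since $\|e_i\|\le2\theta$, integrating out the $Z_i$ in reverse order gives
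\[
\E\,\omega^a\le\exp(a^2\tau\theta^2)\qquad\text{for }a\ge1.
\]
Take $a=C\lambda\ge2$ with $C$ large, and then take $c$ so small that $a\tau\theta^2\le1/4$. Then $\E\,\omega^2\le2$, and
\[
\E(\omega-2)_+\le2^{1-a}\,\E\,\omega^a\le2^{1-a}e^{a/4}\le\zeta/100.
\]
By Cauchy--Schwarz, $\tilde P(\mathcal B)\le\zeta/10$. So under $\tilde P$, the law of $X^{(J+1)}_{\tau/h}$ is within $3\zeta/8+\zeta/10$ of $\pi$.

An accepted trial has law proportional to $\min(\omega,2)P$, which is within $\E(\omega-2)_+$ of $\tilde P$. Each trial is accepted with probability at least $1/3$, so $\cO(\lambda)$ trials all fail with probability at most $\zeta/10$. The errors sum to less than $\zeta$. The trials run in parallel, using $J+2$ rounds and polynomially many evaluations of $f'$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Rescale so that $L_\alpha=1$ and $\CPI=1/\kappa$. Take $G=1/\zeta=D^C$ with $C$ large, and let $\eta$ be the largest step allowed by Theorem~\ref{thm:rgo}. Then $\lambda=\cO(\log D)$. By Theorem~\ref{thm:ideal}, the exact proximal sampler is within $\delta/2$ of $\nu$ after
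\[
t_*=\cO\big(\kappa(B+\log(1/\delta))\lambda^2\big)
\]
steps. For large $C$ we have $t_*\zeta\le\delta/4$.

It remains to control the subgradients along the exact chain. Let $\bar x$ be the mean of $\nu$. Since $\E_\nu f'=0$, \eqref{eq:semi} gives $\|f'(y)\|\le1+\|y-\bar x\|+\sqrt{d\kappa}$. PI implies the tail bound $\nu(\|x-\bar x\|>\sqrt\kappa(\sqrt d+u))\le3e^{-u}$ \cite{BGL}. Theorem~\ref{thm:ideal} and Cauchy--Schwarz give $\mu_t(A)^2\le(1+e^B)\nu(A)$ for all $t$ and $A$. Together with a Gaussian tail bound for $y_t-x_{t-1}$, these show that $\Pr(\|f'(y_t)\|>G)\le\zeta$ when $C$ is large.

Couple the implemented chain with the exact one, step by step, using Theorem~\ref{thm:rgo} whenever $\|f'(y_t)\|\le G$. The chains separate with probability at most $2t_*\zeta\le\delta/2$. Each step takes $\cO(\lambda)$ rounds and $D^{\cO(1)}$ evaluations of $f'$. \qed

\end{document}
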